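# Step Sizes versus Batch Sizes: The Optimal Complexity of Gradient Diagnostics for SGD

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With a constant step size and batch size, SGD forgets its starting point exponentially fast and then stalls at a noise floor (Needell et al., 2014; Gower et al., 2019). If an oracle announces each stall, the optimal $O(1/N)$ rate in the number of samples follows from decreasing the step size (Pesme et al., 2020) or from increasing the batch size (Harshvardhan, 2021). The latter paper also proposes a gradient norm test to replace the oracle. It finds no significant difference between the two controls and regards them as equivalent, in line with (Smith et al., 2018). It does not prove that an implementable test approaches the oracle under either control.

Many practical rules read only gradient norms and inner products of nearby gradients. Examples are the gradient norm test, AdaGrad-Norm (Ward et al., 2019), Kesten's rule (Kesten, 1958), Pflug's test (Pflug, 1983; Chee and Toulis, 2018) and hypergradient descent (Baydin et al., 2018). Existing negative results treat one statistic, such as Pflug's (Pesme et al., 2020), or steps that depend only on the current gradient (Crawshaw and Liu, 2025), or prescribed step sizes (Ge et al., 2019; Kornowski and Shamir, 2026; Shen and Li, 2026). Batch sizes driven by gradient norms have been analyzed (Byrd et al., 2012; Jastrzębski, 2026), with sample bounds that carry an extra condition number. Near-optimal rates without the strong convexity constant are known when the horizon is given (Vaswani et al., 2022), or for an output selected using the distance travelled (Carmon and Hinder, 2022).

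We determine, up to logarithms, the best possible performance of this whole class of rules. Suppose a rule sees the inner products of sample gradients fewer than $w$ samples apart, and the oracle needs $T^\star$ samples. Then the optimal worst-case slowdown relative to the oracle is

$$1+T^\star/w .$$

So the equivalence fails once the oracle is replaced by a gradient test. At a fixed batch size, no step size rule of this kind has a better worst-case exponent than the blind schedule $1/\sqrt t$, which needs $(T^\star)^2$ samples. At a fixed step size, gradient norms can choose the batch sizes so that every iterate nearly matches the oracle.

Sections 2 and 3 give the setting, and Sections 4 and 5 state the results. Section 6 proves the lower bound, which is the main contribution. Section 7 proves the matching upper bound.

## 2 Problem Setting

We minimize $f(x)=\mathbb E f_\xi(x)$ over a Euclidean space, using i.i.d. samples $\xi_1,\xi_2,\dots$. This includes finite sums sampled with replacement. Step $t$ takes the next $\tau_t$ samples, computes $g_i=\nabla f_{\xi_i}(x_t)$ for each, and sets

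$$x_{t+1}=x_t-\frac{\gamma_t}{\tau_t}\sum_{i\in\text{batch }t}g_i .$$

Let $x(N)$ be the last iterate computed from the first $N$ samples. The minimizer $x^\star$ and the constants $L,\mu,\sigma$ are defined in Section 3. Write $r(x)=\|x-x^\star\|^2$, $r_0=r(x_0)$ and $\kappa=L/\mu$.

**Definition 1.** A rule is *$w$-local* if it chooses $1\le\tau_t\le w$ and $0\le\gamma_t\le\tau_t/L$ as measurable functions of $L$, $\sigma$, a random seed, and the numbers

$$\langle g_i,g_l\rangle,\qquad |i-l|<w,$$

computed so far. The step size may depend on the current batch.

A local rule may remember all these numbers forever, and may raise or lower either control.

**Definition 2.** The *total complexity* $N(\epsilon)$ of a rule is the least $N$ such that $\mathbb E\,r(x(N'))\le\epsilon$ for all $N'\ge N$. The rule is not told $\epsilon$. The *oracle complexity* is

$$T^\star(\epsilon)=\kappa\log\Big(e+\frac{r_0}{\epsilon}\Big)+\frac{\sigma^2}{\mu^2\epsilon}.$$

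The *slowdown* $S(T)$ is the supremum of $N(\epsilon)/T^\star(\epsilon)$ over all problems and accuracies with $T^\star(\epsilon)\le T$.

The oracle schemes of (Pesme et al., 2020, Proposition 2) and (Harshvardhan, 2021, Proposition 1) have guarantees of this every-iterate form, with complexity of order $T^\star$.

## 3 Assumptions

**Assumption 1.** Every $f_\xi$ is convex and $L$-smooth.

**Assumption 2.** The function $f$ has a unique minimizer $x^\star$ and is $\mu$-strongly quasi-convex. With $\Delta(x)=f(x)-f(x^\star)$, this means
$$\langle\nabla f(x),x-x^\star\rangle\ge\Delta(x)+\tfrac\mu2 r(x).$$

**Assumption 3.** The noise at the optimum, $\sigma^2=\mathbb E\|\nabla f_\xi(x^\star)\|^2$, is finite.

For gradients drawn at $x$, write $g_i=h_i+g_i^\star$, where $g_i^\star=\nabla f_{\xi_i}(x^\star)$. A bar denotes a sample average. The letters $c,C$ denote positive universal constants.

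**Lemma 1** (standard; see Gower et al., 2019). *We have*

$$\|h_i\|^2\le L\langle h_i,x-x^\star\rangle\le L^2r(x),\qquad \mathbb E\|h_i\|^2\le2L\Delta(x).\tag{1}$$

*A step from $x$ to $x^+$ with fixed $\tau$ and $\gamma\le1/(4L)$ satisfies, for every point $v$,*

$$\mathbb E\,r(x^+)\le(1-\gamma\mu)r(x)+2\gamma^2\sigma^2/\tau,\tag{2}$$

$$\mathbb E\|x^+-v\|^2\le\|x-v\|^2-\gamma\Delta(x)+2\gamma\Delta(v)+2\gamma^2\sigma^2/\tau.\tag{3}$$

*Proof.* The inequalities (1) are co-coercivity and smoothness. They give $\mathbb E\|\bar g\|^2\le4L\Delta(x)+2\sigma^2/\tau$. Expand the squared distance, using Assumption 2 for (2) and convexity for (3). □

## 4 Optimal complexity of local rules

**Theorem 2.** *Let $w\ge1$ be an integer.*

*(a) For every $T\ge Cw$, every $w$-local rule has*
$$S(T)\ge c\,\frac{T/w}{\log^{30}(T/w)}.$$
*This holds already for strongly convex quadratics, and even if the rule knows $T$.*

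*(b) There is a $w$-local rule which, for every problem and every $\epsilon>0$, satisfies*
$$N(\epsilon)\le C\Big(T^\star+\frac{(T^\star)^2}{w}\Big)\log^8(2T^\star),\qquad T^\star=T^\star(\epsilon).$$

We have not optimized the powers of the logarithms.

## 5 Corner Cases

### 5.1 Constant Step Size

A growing batch lengthens the window, and norms alone then suffice. Let $\chi=\mathbb E\|\nabla f_\xi(x^\star)\|^4/\sigma^4$, with $\chi=1$ if $\sigma=0$.

**Theorem 3.** *Algorithm 1 with the norm test has constant step size $1/(4L)$ and chooses its batch sizes from gradient norms. If it is given $L$ and $\sigma$, then*
$$N(\epsilon)\le C\,T^\star\log^4(2T^\star).$$
*If it is given only $L$, the same bound holds with $T^\star+\chi$ in place of $T^\star$.*

The case $\sigma=0$ is included. There, (Harshvardhan, 2021) observed false restarts of the distance-based diagnostic.

### 5.2 Constant Batch Size

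**Corollary 4.** *Fix a batch size $\tau$ and a lag $h$. Suppose step sizes in $[0,\tau/L]$ are chosen from norms and inner products of mini-batch gradients at most $h$ steps apart. Then no bound $N(\epsilon)=O((T^\star)^q)$ with $q<2$ holds uniformly over problems. The schedule $\gamma_t=1/(4L\sqrt t)$ attains $q=2$.*

*Proof.* The rule is $(h+1)\tau$-local, so Theorem 2(a) gives the first claim. For the second, apply (2) separately to the two halves of a run of $t$ steps:

$$\mathbb E\,r(x_t)\le e^{-\sqrt t/(8\kappa)}\Big(r_0+\frac{\sigma^2}{2L\mu}\Big)+\frac{\sigma^2}{L\mu\sqrt t}\le e^{-\sqrt t/(8\kappa)}r_0+\frac{5\sigma^2}{\mu^2\sqrt t}.\tag{4}$$

This is at most $\epsilon$ for $t\ge C(T^\star)^2$. □

The corollary covers the five rules listed in Section 1, with any thresholds and burn-in periods, provided their steps stay in the stated range.

## 6 Lower bound for local rules

We compare two problems. In the first, the run starts at the optimum, so the steps must be small. The second has a flat, unconverged direction, so the steps must be large. A similar conflict between curvatures underlies the bound for prescribed schedules in (Ge et al., 2019). Here we must show that no adaptive experiment tells the rule which problem it faces. As in (Shen and Li, 2026), we spread Gaussian noise over many coordinates, although our dimension is only polylogarithmic.

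Symbols introduced in this section are local to it.

### 6.1 The two problems

Let $T/w$ be large. All $o(\cdot)$ terms refer to $T/w\to\infty$, uniformly over $w$ and the rule. Set

$$k=\lceil5\log(T/w)\rceil,\qquad s=\Big\lfloor\frac{T}{wk^{15}}\Big\rfloor,\qquad n=ws^2,$$

$$d=40k^6,\qquad\lambda=\frac1d,\qquad p=\frac1{4w},\qquad\delta^2=\frac1{sk^5},\qquad\nu=\frac1{2s}.$$

The variable is $(x,y)\in\mathbb R^d\times\mathbb R$. With probability $1-p$, a sample is the zero function. Otherwise it is *active* and equals

$$\tfrac\lambda2\|x\|^2+\langle z,x\rangle+\tfrac\theta2y^2,\qquad z\sim\mathcal N(0,I_d).$$

- **Problem A** has $\theta=\lambda$ and starts at $(0,0)$. Thus $\mu=p\lambda$.
- **Problem B** has $\theta=\nu$ and starts at $(0,y_0)$, where $y_0=\delta/\nu$. Thus $\mu=p\nu$.

Both satisfy the assumptions with $L=1$ and $\sigma^2=pd$.

Put consecutive active samples in the same *cluster* if their indices differ by less than $2w$. We consider only clusters that start among the first $n$ samples. There are at most $s^2$ of them. After each active sample, its cluster continues with probability at most $2wp=1/2$. Hence, with probability at least $1-s^22^{-k}=1-o(1)$, all these clusters have at most $k$ members. Call such a pattern of active indices *regular*.

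Until Section 6.4, fix a regular pattern and the seed of the rule. No batch or observed inner product involves two clusters. The decisions of the rule are therefore functions of the Gram matrices of the clusters.

### 6.2 The rule cannot distinguish the problems

Consider a cluster of size $b$, entered at $x=ae$, where $a\ge0$ and $e$ is a unit vector. Let $\eta_i\in[0,1]$ be the weight $\gamma_t/\tau_t$ of its $i$th member, and put $H=\sum_i\eta_i$. Define a unit upper triangular matrix $V$ by setting $V_{li}=\lambda\eta_l$ when member $l$ lies in an earlier batch than member $i$. Its other off-diagonal entries are zero, so $\|V-I\|\le\lambda k\le1/2$.

Let the columns of $G$ be the $x$-parts of the gradients, and let the columns of $Z$ be the Gaussian vectors. Then

$$GV=\lambda x\mathbf 1^\top+Z .$$

Put $u=G^\top e$, $\zeta=Z^\top e$ and $W=G^\top G-uu^\top$. Let $\omega$ be the vector of $y$-parts of the gradients. It vanishes in A and lies in $[0,\delta]^b$ in B. If $M$ is the Gram matrix of the full gradients, then

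$$u=V^{-\top}(\lambda a\mathbf 1+\zeta),\qquad W=M-uu^\top-\omega\omega^\top.\tag{5}$$

The radius $a_+=\|x-G\eta\|$ after the cluster satisfies

$$a_+^2=\big(\alpha a-\langle\zeta,V^{-1}\eta\rangle\big)^2+\eta^\top W\eta,\qquad\alpha=1-\lambda\langle\mathbf 1,V^{-1}\eta\rangle.\tag{6}$$

Since $|\langle\mathbf 1,V^{-1}\eta\rangle-H|\le2\lambda k^{3/2}H\le H/2$, we have $0\le\alpha\le1-\lambda H/2$.

Call $(M,\zeta)$ the *record* of the cluster. Given the past, its density is

$$c_{b,d}\,\mathbf 1\{W\succ0\}\,(\det W)^{(d-b-2)/2}\exp\Big(-\tfrac12\operatorname{tr}(V^\top WV)-\tfrac12\|\zeta\|^2\Big),\tag{7}$$

where $W$ is given by (5).

To verify (7), note that $\omega_i$ and column $i$ of $V$ are determined by the past and the leading $(i-1)\times(i-1)$ block of $M$. Multiplying conditional Gaussian densities shows that $G$ has density $(2\pi)^{-db/2}\exp(-\frac12\|GV-\lambda x\mathbf 1^\top\|_F^2)$. By the Wishart formula, Lebesgue measure on the part of $G$ orthogonal to $e$ maps to a constant times $(\det W)^{(d-b-2)/2}dW$. The change $(W,u)\mapsto(M,u)$ is a triangular shift. For fixed $M$, the change $u\mapsto\zeta$ is affine with determinant one. Both preserve Lebesgue measure.

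Any sequence of records can be read under either problem through (5) and (6). Write $(a,u,W)$ for the reading under A and $(a',u',W')$ for the reading under B. The quantities $V$, $\eta$ and $\alpha$ are common to both readings.

Call a record *good* if $\|\zeta\|\le k$ and at least one of $W,W'$ has spectrum in $[d/9,16d]$. A standard Gaussian $(d-1)\times b$ matrix has all its singular values within $\sqrt b+t$ of $\sqrt{d-1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this with $t=k$ to the part $Z_\perp$ of $Z$ orthogonal to $e$. Under the true problem, the corresponding reading of $W$ equals $V^{-\top}Z_\perp^\top Z_\perp V^{-1}$, and the singular values of $V^{-1}$ lie in $[2/3,2]$. Also $\mathbb P(\|\zeta\|>k)\le e^{-(k-\sqrt k)^2/2}$. Thus, under either problem,

$$\mathbb P(\text{the record is not good}\mid\text{past})\le s^{-3}.\tag{8}$$

The next lemma shows that the discrepancy between the two readings does not accumulate, whatever steps the rule takes.

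**Lemma 5.** *As long as all records are good,*
$$a,a'\le8kd,\qquad\lambda|a-a'|\le\delta^2 .$$
*In each such cluster, $\|u\|,\|u'\|\le k^2$ and $\|W-W'\|\le k^3\delta^2$, and both matrices have spectrum in $[d/10,17d]$.*

*Proof.* Initially $a=a'=0$. Assume the radius bounds hold before a good record. By (5),
$$\|u\|,\|u'\|\le2(8k^{3/2}+k)\le k^2,\qquad\|u-u'\|\le2\sqrt k\,\delta^2 .$$
Hence $\|W-W'\|\le4k^{5/2}\delta^2+k\delta^2\le k^3\delta^2\le1$, which gives the spectral bounds.

Put $\bar a=8kd$. We have $\|\eta\|\le H$, $\|\eta\|^2\le H$ and $2k=\lambda\bar a/4$. So (6) gives
$$a_+^2\le\bar a^2(1-\lambda H/4)^2+17dH\le\bar a^2-16k^2dH+17dH\le\bar a^2 .$$
The same holds for $a_+'$. Finally, (6) and the triangle inequality in the plane give

$$\begin{aligned}|a_+-a'_+|&\le\alpha|a-a'|+\Big|\sqrt{\eta^\top W\eta}-\sqrt{\eta^\top W'\eta}\Big|\\&\le\Big(1-\frac{\lambda H}2\Big)\frac{\delta^2}\lambda+\frac{k^3\delta^2H}{2\sqrt{d/10}}\le\frac{\delta^2}\lambda,\end{aligned}$$

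because $\sqrt{d/10}=2k^3$. □

**Lemma 6.** *The laws of the sequence of records under A and B have total variation distance $o(1)$.*

*Proof.* Condition on a good past. On a good record, Lemma 5 shows that the logarithms of the two densities (7) differ by at most
$$\Big(\frac d2\cdot\frac{10k}d+\frac98k\Big)\|W-W'\|\le7k^4\delta^2 .$$
Together with (8), this shows that the conditional densities $q_A,q_B$ satisfy
$$\int(\sqrt{q_A}-\sqrt{q_B})^2\le49k^8\delta^4+2s^{-3}=o(s^{-2}).$$
Equivalently, $\int\sqrt{q_Aq_B}\ge1-o(s^{-2})$.

Stop the sequence after its first record that is not good. Integrating the records from last to first, the Hellinger affinity of the two stopped laws is at least $(1-o(s^{-2}))^{s^2}=1-o(1)$. Their total variation distance is therefore $o(1)$. By (8), stopping occurs with probability at most $1/s$ under either law. □

### 6.3 Large steps create error

We now work under A. The steps may depend on the current noise, so the usual variance recursion does not apply. Instead we use the fact that $M$ reveals little about the sign of $u$.

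Call a cluster *counted* if all earlier records are good, $\|u\|\le k^2$, and $W$ has spectrum in $[d/10,17d]$. By Lemma 5, the counted clusters form an initial segment. If all records are good, every cluster is counted. A counted cluster has
$$a_+\le8kd+\sqrt{(17d+k^4)k}\le9kd .$$

**Lemma 7.** *Summing over counted clusters, $\ \mathbb E\sum H\le d+\lambda\,\mathbb E\sum a_+^2$.*

*Proof.* Put
$$\Phi=a^2+s^{-2},\qquad\Phi_+=a_+^2+s^{-2},\qquad\varrho^2=\eta^\top M\eta,\qquad\Psi=\Phi+\varrho^2 .$$
Then $\Phi_+=\Psi-2a\langle u,\eta\rangle$. In a counted cluster, $\varrho^2\ge4k^6\|\eta\|^2\ge4k^5H^2$. Consequently
$$\psi:=2a|\langle u,\eta\rangle|\le a\varrho\le\Psi/2 .$$

Condition on the past, on $M$, and on the unordered pair $\{u,-u\}$. This fixes $\eta$, $V$, and whether the cluster is counted. By (5) and (7), the density of $(M,u)$ is an even function of $u$ times $\exp(\lambda a\langle V\mathbf 1,u\rangle)$. The conditional probabilities of the two signs therefore differ by
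$$|\tanh(\lambda a\langle V\mathbf 1,u\rangle)|\le\tfrac32\lambda ak^{5/2}.$$
It follows that the conditional expectation satisfies
$$\mathbb E\log\Phi_+\ge\tfrac12\log(\Psi^2-\psi^2)-\tfrac32\lambda ak^{5/2}\operatorname{artanh}(\psi/\Psi).$$
Here $\Psi^2-\psi^2\ge\Psi^2-\Psi\varrho^2=\Psi\Phi$. Also $\operatorname{artanh}(\psi/\Psi)\le2\psi/\Psi\le4ak^2H/\Psi$. Thus
$$\mathbb E\log\frac{\Phi_+}\Phi\ge\frac{\varrho^2}{2\Psi}-6\lambda k^{9/2}H\ge k^5\,\mathbb E\Big[\frac{H^2}{\Phi_+}-\lambda H\Big],$$
where the last step uses $\Phi_+\ge\Psi/2$.

Now sum over counted clusters and take full expectations. The logarithms telescope to at most $\log(1+81k^2d^2s^2)\le k$. Hence
$$\mathbb E\sum H^2/\Phi_+\le\lambda\,\mathbb E\sum H+k^{-4}.$$
Combining this with $2H\le H^2/(\lambda\Phi_+)+\lambda\Phi_+$ gives
$$\mathbb E\sum H\le dk^{-4}+\lambda+\lambda\,\mathbb E\sum a_+^2 .\qquad\square$$

### 6.4 Proof of Theorem 2(a)

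Put $R=s/k^{15}$ and suppose that $S(T)\le R$. Expectations now include the seed and the pattern. No cluster is counted when the pattern is irregular.

Problem A has $T^\star(\epsilon)=4wd+4wd^3/\epsilon$. For $N\ge8wdR$, choose $\epsilon=8wd^3/\min(N/R,T)$. Then $T^\star(\epsilon)\le\min(N/R,T)$, so $N(\epsilon)\le N$. Therefore

$$\mathbb E\|x(N)\|^2\le8wd^3\Big(\frac RN+\frac1T\Big).\tag{9}$$

At most $5dR$ clusters end before index $8wdR$. They contribute at most $405k^2d^3R$ to $\sum a_+^2$.

If a later cluster ends at index $i$, then $\|x(N)\|=a_+$ for all $i+w\le N<i+2w$. These intervals are disjoint and end before $2n$. Using (9) and $n/T\le R$, we get
$$\mathbb E\sum a_+^2\le405k^2d^3R+8d^3\Big(R\log(2s^2)+\frac{2n}T\Big)\le Ck^2d^3R .$$

Lemma 7 now gives $\mathbb E\sum H\le Ck^{14}R=o(s)$. By Markov's inequality and (8), the following event has probability $1-o(1)$ under A: the pattern is regular and the total weight of all clusters is at most $s$. By Lemma 6, it also has probability $1-o(1)$ under B.

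On this event, the last coordinate in B after $n$ samples is at least $y_0(1-\nu s)=y_0/2$. So the mean squared error at that time exceeds $\epsilon=y_0^2/16$, and $N(\epsilon)>n$. But for B,
$$T^\star(\epsilon)=8ws\log(e+16)+64wd/\delta^2\le wsk^{15}\le T .$$
Its slowdown therefore exceeds $n/(wsk^{15})=R$, a contradiction. Hence $S(T)>s/k^{15}$, which proves the claim. □

## 7 Choosing batch sizes from gradient tests

The algorithm tries cycles of increasing length and tests the gradient after each one. A cycle starts with small batches and ends with large ones. The test keeps the first batch from becoming much smaller than the oracle's, which would spoil the intermediate iterates.

Let $\gamma=1/(4L)$, and let $A$ be a large universal power of two. We allow $w=\infty$. A finite $w\ge2$ is rounded down to a power of two.

**Algorithm 1** Tested batch cycles

```
for level j = log2(A), log2(A)+1, ... do
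    m ← 2^j
    for trial K = 1, 2, 4, ..., m/A do
        for stage K' = K, K/2, ..., 1 do          {one cycle}
            τ ← min(m/K', w)
            take m/τ steps with batch size τ and step size γK'τ/m
        run the test at the current point y
        if it passes, go to the next level
```

A stage uses $m$ samples, and its step sizes sum to $\gamma K'$. When $w=\infty$, every step size equals $\gamma$.

- **Norm test** ($w=\infty$). Take one step from $y$ with batch size $m$ and step size $\gamma$. Pass if $\|\bar g\|^2\le Aj\sigma^2/m$. If $\sigma$ is unknown, replace $\sigma^2$ by $\overline{\|g\|^2}$. This is a form of the test of (Byrd et al., 2012).
- **Window test** ($w<\infty$). Put $\ell=\min(m,w/2)$ and run $j$ independent rounds with step size zero. A round draws $(m/\ell)^2$ batches of size $2\ell$ at $y$. Let $U$ be the average, over these batches, of the inner product of the two half-batch means. Pass if every round has $U\le Aj^2\sigma^2/m$ and $\overline{\|g\|^2}\le Aj\sigma^2$.

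With the window test, the algorithm is $w$-local.

### 7.1 One cycle

Making gradients small by passing through geometric scales goes back to (Allen-Zhu, 2018) and (Foster et al., 2019). Inequality (10) below is a discrete form of a known gradient flow estimate (Ambrosio et al., 2008); see also (Taylor and Bach, 2019).

**Lemma 8.** *Suppose the cycle of trial $K$ starts at $x$ and ends at $y$. Put $Q=\sigma^2/m+r(x)/(\gamma K)^2$. Then, with $C$ independent of $A$,*
$$\mathbb E\|\nabla f(y)\|^2\le CjQ,\qquad L\,\mathbb E\Delta(y)\le CKQ .$$

*Proof.* First consider exact gradient descent $x_0,\dots,x_n$ with step $\gamma'\le1/L$, and put $\Gamma=n\gamma'$. Its update map is nonexpansive, so its gradient norms do not increase. Co-coercivity gives
$$f(x_t)-f(x_{t+1})\ge\tfrac{\gamma'}2\big(\|\nabla f(x_t)\|^2+\|\nabla f(x_{t+1})\|^2\big).$$
For any $v$, these facts and convexity imply
$$\|x_{t+1}-v\|^2\le\|x_t-v\|^2-2\gamma'(f(x_n)-f(v))-(2n-2t-1)\gamma'^2\|\nabla f(x_n)\|^2 .$$
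Sum over $t$, and note that $2\Gamma(f(x_n)-f(v))+\|x_n-v\|^2\ge-\Gamma^2\|\nabla f(v)\|^2$. We obtain

$$f(x_n)\le f(v)+\frac{\|x_0-v\|^2}{2\Gamma},\qquad\|\nabla f(x_n)\|^2\le\|\nabla f(v)\|^2+\frac{\|x_0-v\|^2}{\Gamma^2}.\tag{10}$$

Number the stages $i=1,\dots,I$, where $I\le j$, and put $\Gamma_i=\gamma K2^{1-i}$. Let $y_i$ be the end of stage $i$, with $y_0=x$. Let $z_i$ be the end of the same stage run from $y_{i-1}$ with exact gradients, with $z_0=x^\star$. Define
$$e_i=\mathbb E\|y_i-z_i\|^2,\qquad D_i=\sum_{l=1}^i e_{l-1}/\Gamma_l .$$
Let $V_i$ be the average of $2\sigma^2+4L\,\mathbb E\Delta(x_t)$ over the steps of stage $i$.

Nonexpansiveness and unbiasedness give $e_i\le\Gamma_i^2V_i/m$. Applying (10) with $v=z_{i-1}$ gives $\mathbb E\Delta(z_i)\le D_i/2$ by induction. Summing (3) with the same $v$ shows that the average of $\mathbb E\Delta(x_t)$ over the stage is at most $D_i+2\Gamma_i\sigma^2/m$. Hence $V_i\le4(\sigma^2+LD_i)$, and
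$$\sigma^2+LD_{i+1}\le(1+8L\Gamma_i/m)(\sigma^2+LD_i).$$

We have $\sum_i8L\Gamma_i/m\le4$ and $\sigma^2+LD_1\le mQ$. It follows that $V_i\le CmQ$, $e_i\le C\Gamma_i^2Q$ and $LD_I\le CKQ$. The second part of (10) gives
$$\mathbb E\|\nabla f(z_I)\|^2\le\sum_i e_{i-1}/\Gamma_i^2\le CjQ .$$
Finally $L^2e_I\le CQ$. The claims follow from $\|\nabla f(y)\|\le\|\nabla f(z_I)\|+L\|y-z_I\|$ and $\Delta(y)\le2\Delta(z_I)+L\|y-z_I\|^2$. □

### 7.2 The tests

Put
$$u=\frac{\sigma^2}{\mu^2m},\qquad\lambda=\gamma\mu K,\qquad\beta=e^{-m/(16\kappa)} .$$
Let $q=1$ for the norm test and $q=2$ for the window test. Call level $j$ *large* if $m\ge C_1j\kappa$ and, when $\sigma$ is unknown, also $m\ge128\chi$. The universal constant $C_1$ is chosen after $A$.

**Lemma 9.** *At a large level, suppose a trial starts at $x$, tests at $y$, and ends at $y^+$. Then*

$$u\,\mathbb P(\text{fail}\mid x)\le\tfrac1{32}\big(u+r(x)/\lambda^2\big),\tag{11}$$

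$$\mathbb E[r(y^+)\mathbf 1_{\text{pass}}\mid y]\le2\beta r(y)+Cj^qu .\tag{12}$$

*Proof.* Write $G=\|\nabla f(y)\|$ and $v^2=2\sigma^2+4L\Delta(y)$. Given $y$, a sample gradient has second moment at most $v^2$. In the window test, the half-batch means are independent, so

$$\mathbb E[U\mid y]=G^2,\qquad\operatorname{Var}(U\mid y)\le\frac{\ell^2}{m^2}\Big(\frac{2G^2v^2}\ell+\frac{v^4}{\ell^2}\Big)\le\frac{2G^2v^2}m+\frac{v^4}{m^2}.\tag{13}$$

*Proof of (11).* We may assume $\sigma>0$. Both $\|\bar g\|^2$ and $|U|$ have conditional mean at most $G^2+v^2/m$. Lemma 8 gives $\mathbb E(G^2+v^2/m)\le CjQ$ and $\mathbb Ev^2\le CmQ$. When $\sigma$ is known, Markov's inequality and a union bound over rounds give
$$\mathbb P(\text{fail}\mid x)\le\frac{CmQ}{A\sigma^2}=\frac CA\Big(1+\frac{r(x)}{\lambda^2u}\Big).$$

When $\sigma$ is unknown, $\overline{\|g\|^2}\ge\sigma^2/16$ unless $\overline{\|g^\star\|^2}<\sigma^2/4$ or $\overline{\|h\|^2}>\sigma^2/16$. The first event has probability at most $2\chi/m\le1/64$, by Chebyshev's inequality. The second has probability at most $CKQ/\sigma^2\le CmQ/(A\sigma^2)$, by (1) and Lemma 8. Choosing $A$ large proves (11).

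*Proof of (12).* Condition on $y$ and write $r=r(y)$. In the norm test, (1) gives $r(y^+)\le2r+2\gamma^2\|\bar g^\star\|^2$, and the last term has mean at most $u$. In the window test, $y^+=y$. So it suffices to show $r\,\mathbb P(\text{pass})\le\beta r+Cj^qu$ for $r>0$.

The variables $\langle h_i,y-x^\star\rangle/(Lr)$ lie in $[0,1]$ and have mean at least $1/(2\kappa)$. By Chernoff's bound, an average of at least $m$ samples satisfies

$$\|\bar h\|\ge\mu\sqrt r/4\tag{14}$$

except with probability $\beta$.

Consider the norm test. On (14), inequality (1) gives $\overline{\|h\|^2}\le4\kappa\|\bar h\|^2$. Since $m\ge32Aj\kappa$, passing either version of the test then implies
$$\frac{\mu^2r}{16}\le\|\bar h\|^2\le4\|\bar g^\star\|^2+\frac{4Aj}m\Big(\sigma^2+2\,\overline{\|g^\star\|^2}\Big).$$
The right side has mean at most $Cj\sigma^2/m$, which gives the claim.

For the window test, there are three cases.

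1. If $r\le8Aj^2u$, the claim is immediate.
2. Suppose $8Aj^2u<r\le64Ajmu$. Assumption 2 gives $G\ge\mu\sqrt r/2$ and $v^2\le2\sigma^2+8\kappa G^2$. Thus the threshold for $U$ is at most $G^2/2$, and $v^2/m\le G^2/20$. By (13) and Chebyshev's inequality, each round passes with probability at most $1/2$. Hence $r\,\mathbb P(\text{pass})\le r/m\le64Aju$.
3. Suppose $r>64Ajmu$. Passing forces $\|\bar g\|\le\sqrt{Aj}\,\sigma<\mu\sqrt r/8$ in the first round. On (14), this requires $\|\bar g^\star\|\ge\mu\sqrt r/8$, which has probability at most $64u/r$. □

### 7.3 Convergence rates

Let $R_j$ be the mean squared error at the start of level $j$. Index the trials of that level by $K=2^i$. Put $\lambda_i=\gamma\mu2^i$, let $p_i$ be the probability that trial $i$ is reached, and define
$$Z_j=2u\sum_i\lambda_ip_i .$$

**Lemma 10.** *At every level, $R_{j+1}\le R_j+Z_j$. For every $N$,*

$$\mathbb E[r(x(N));\,N\text{ falls in level }j]\le R_j+Z_j .\tag{15}$$

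*At a large level, for every $\Lambda\ge1$,*

$$Z_j\le C(e^{-\Lambda/2}R_j+\Lambda u),\tag{16}$$

$$R_{j+1}\le C\big(e^{-m/(4A\kappa)}+e^{-\Lambda/2}\big)R_j+C(\Lambda+j^{q+1})u .\tag{17}$$

*Proof.* The schedule of a trial is fixed when it starts, and each of its steps has $\gamma_t/\tau_t\le\gamma K/m$. Suppose trial $i$ starts with error $r$. By (2), its conditional mean error is at most $r+2\lambda_iu$ throughout, and at most $e^{-\lambda_i}r+2\lambda_iu$ at its end.

Therefore the error at trial boundaries, minus the accumulated terms $2\lambda_iu$, is a supermartingale. Whether $N$ falls in a trial is known when that trial starts. Optional stopping gives the first two claims.

Let $a_i$ be the expectation of the starting error of trial $i$ on the event that it is reached. At a large level, (11) gives
$$a_{i+1}\le e^{-\lambda_i}a_i+2\lambda_ip_iu,\qquad up_{i+1}\le\tfrac1{32}(up_i+a_i/\lambda_i^2).$$
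For $\lambda_i\ge1$, the potential $P_i=a_i+4\lambda_ip_iu$ therefore satisfies
$$P_{i+1}\le(e^{-1}+\tfrac14)a_i+\tfrac94\lambda_ip_iu\le\tfrac23P_i .$$
Trials with $\lambda_i<\Lambda$ contribute at most $4\Lambda u$ to $Z_j$. At the first trial with $\lambda_i\ge\Lambda$, if there is one, $P_i\le e^{-\Lambda/2}R_j+C\Lambda u$. Summing the geometric series proves (16).

There are at most $j$ trials. By (12), levels that end with a pass contribute at most $j(2\beta(R_j+Z_j)+Cj^qu)$ to $R_{j+1}$. The last trial has $\lambda_i=m/(4A\kappa)$, so the event that all tests fail contributes at most $e^{-m/(4A\kappa)}R_j+Z_j$. At a large level, $j\beta\le e^{-m/(4A\kappa)}$. Now (16) gives (17). □

*Proof of Theorems 2(b) and 3.* The case $w=1$ follows from (4).

Otherwise, $Z_j\le\sigma^2/\mu^2$ at every level, so $R_j\le r_0+j\sigma^2/\mu^2$. Take $C_1$ large enough that $e^{-m/(4A\kappa)}\le m^{-3}$ at large levels. Let $j$ be large, with $m$ and $u$ referring to level $j$. Applying (17) with $\Lambda=m$ gives
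$$R_{j+1}\le Ce^{-m/(4A\kappa)}r_0+Cmu .$$
Applying it at level $j+1$ with $\Lambda=2j$ gives
$$R_{j+2}\le Ce^{-m/(4A\kappa)}r_0+Cj^{q+1}u .$$

Fix a large level $J$; all later levels are then large too. Suppose $N$ is at least the maximum number of samples used by the levels below $J+2$. Sum (15) over the remaining levels, using (16) with $\Lambda=1$:
$$\mathbb E\,r(x(N))\le Ce^{-2^J/(4A\kappa)}r_0+C\,\frac{J^{q+1}\sigma^2}{\mu^22^J}.$$

Put $\bar T=T^\star(\epsilon)$, adding $\chi$ if $\sigma$ is unknown. The right side is at most $\epsilon$ for some large level $J$ with $2^J\le C\bar T\log^{q+1}(2\bar T)$.

A level uses at most $Cj^2m$ samples with the norm test, and at most $Cj^2(m+m^2/w)$ with the window test. Summing over $j<J+2$ gives the two stated bounds. □

## 8 Conclusion

Decreasing the step size and increasing the batch size are equally good responses to an oracle. They differ when the stall must be detected from nearby gradients, because a larger batch also improves the measurement. The optimal slowdown is $1+T^\star/w$ up to logarithms. A gradient diagnostic can therefore follow the oracle on all problems only if its batches, or its comparison windows, are nearly as long as the oracle's entire run.

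The lower bound concerns the last iterate at every sufficiently late time, for SGD without momentum on streaming data. It does not apply to an output requested only at a known horizon, or to distance-based diagnostics, which sum gradients over long windows. The exact logarithmic factors, and the extension to momentum and preconditioning, remain open.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.

R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134, 2012.

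Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

J. Chee and P. Toulis. Convergence diagnostics for stochastic gradient descent with constant learning rate. *AISTATS*, 2018.

M. Crawshaw and M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

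Harshvardhan. Adaptive batch sizes for SGD. Report, January 2021.

B. Jastrzębski. A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818, 2026.

H. Kesten. Accelerated stochastic approximation. *Annals of Mathematical Statistics*, 29, 1958.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

D. Needell, R. Ward, and N. Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.

S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

G. Ch. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA Collaborative Paper, 1983.

J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

S. L. Smith, P.-J. Kindermans, C. Ying, and Q. V. Le. Don't decay the learning rate, increase the batch size. *ICLR*, 2018.

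A. Taylor and F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.

S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
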